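\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A selection principle for the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which minimizers of a degenerate quadratic loss are selected by small noise in a Deep Linear Network of fixed depth $N$ and large width. For an arbitrary family of linear measurements, and over a polynomial range of scales, we compute the Boltzmann entropy of the set of networks that fit the data. It follows that the low temperature Gibbs measure makes the same predictions as the interpolants that nearly minimize an explicit function of the singular values. This function passes from the squared Frobenius norm to the Schatten $2/N$ penalty as the singular values grow. For matrix completion and matrix sensing we obtain the exact learning curve. Each singular value of the target is learned in a phase transition, which is continuous when $N=2$ and discontinuous when $N\geq3$. These results replace a conjecture of Menon and Yu, which we show cannot hold as stated.
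\end{abstract}

\keywords{Deep linear network, Implicit bias, Large deviations, Matrix completion}
\maketitle

\section{Overview}
A Deep Linear Network (DLN) writes a $d\times d$ matrix as a product of $N$ square factors and trains the factors~\cite{ACH}. In matrix completion and matrix sensing the loss vanishes on a large affine space of matrices. The problem of implicit bias is to say which point of this space is chosen, and how the choice depends on the depth~\cite{ACHL,Gunasekar}.

Menon and Yu~\cite{MY} proposed a thermodynamic answer. They computed the entropy of the balanced factorizations of a matrix, and conjectured that this entropy selects among the minimizers of the loss as the noise tends to zero. Their free energy has since been minimized for losses that depend only on singular values~\cite{CKM}. That class contains neither matrix completion nor matrix sensing.

We prove a selection principle that makes no assumption on the structure of the measurements. For $s\geq0$, let $x\geq 1$ solve $x^N-x^{N-1}=s^2$, and set
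\begin{equation}
\label{eq:psi}
\psi_N(s)=\frac N2(x-1)-\frac{N-1}2\log x,\qquad \Psi_N(M)=\sum_i\psi_N(\sigma_i(M)).
\end{equation}
In the range of scales~\eqref{eq:window} below, the networks that fit the data have Gaussian volume $\exp(-d\min\Psi_N)$ to leading exponential order, where the minimum is over the matrices that fit the data. A network in equilibrium at low temperature makes the same predictions as a near minimizer. For the completion of a low-rank matrix we solve this variational problem and find the limit of the end-to-end matrix.

Our setting differs from that of~\cite{MY} in two ways. We count all factorizations, balanced or not, as is appropriate for isotropic noise. We also take the observable to be the list of measurements, rather than the whole end-to-end matrix. Some change is necessary, since the free energy of~\cite{MY} is unbounded below for every degenerate quadratic loss.

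Section~\ref{sec:background} describes the model and earlier work, and Section~\ref{sec:results} states the results. The proofs occupy Sections~\ref{sec:psi}--\ref{sec:selection}. Section~\ref{sec:discussion} discusses the role of depth and the questions that remain open.

\section{Background}
\label{sec:background}
\subsection{Notation}
The depth $N\geq2$ is fixed, and all limits are taken as $d\to\infty$. The space of real $d\times d$ matrices is $\Md$. For matrices of any shape, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\op$ and $\|\cdot\|_*$ are the operator and nuclear norms. Singular values $\sigma_i(M)$ are in decreasing order. The sum of the first $k$ terms of a singular value decomposition (SVD) of $M$ is $M_{(k)}$; recall that $M\mapsto\|M_{(k)}\|$ is a norm. The orthogonal projection onto a subspace $V$ is $P_V$. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

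If $W\in\Md$ has independent $\mathcal N(0,1/d)$ entries then $\E\|W\|_\op\leq2$, and Gaussian concentration gives
\begin{equation}
\label{eq:kyfan}
\PP\big(\|W_{(k)}\|>2\sqrt k+z\big)\leq e^{-dz^2/2},\qquad z\geq0.
\end{equation}
The classical matrix inequalities that we use by name may be found in~\cite{Bhatia}.

\subsection{The model}
A network is a point $\ww=(W_N,\ldots,W_1)\in\Md^N$, and its end-to-end matrix is $X=\phi(\ww)=W_N\cdots W_1$. The data are linear measurements of a target $X_*\in\Md$. If $V\subset\Md$ is the span of the measurement matrices, the loss is
\begin{equation}
\label{eq:loss}
E(X)=\tfrac12\|P_V(X-X_*)\|^2 .
\end{equation}
In matrix completion, $V$ consists of the matrices supported on the observed entries. We call $M$ an \emph{interpolant} if $E(M)=0$.

Let $\gamma$ be the probability measure on $\Md^N$ under which all entries are independent $\mathcal N(0,\tau^2/d)$. The Gibbs measure at inverse temperature $\beta$ is
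\begin{equation}
\label{eq:gibbs}
\mu_\beta(\dd\ww)=\mathcal Z_\beta^{-1}e^{-\beta E(\phi(\ww))}\,\gamma(\dd\ww).
\end{equation}
It is the equilibrium of the Langevin equation
\begin{equation}
\label{eq:langevin}
\dd\ww=-\nabla(E\circ\phi)\,\dd t-\frac{d}{\beta\tau^2}\,\ww\,\dd t+\sqrt{2/\beta}\;\dd\mathbf B ,
\end{equation}
which reduces to the gradient flow as $\beta\to\infty$. The second term keeps the network from diffusing to infinity along the fibers of $\phi$. The parameter $\tau$ may be removed by replacing $(\ww,X_*,\beta)$ with $(\ww/\tau,X_*/\tau^N,\beta\tau^{2N})$. We take $\tau=1$ except in Theorem~\ref{thm:completion}, Proposition~\ref{prop:flow} and their proofs.

\subsection{Previous results}
\label{subsec:prior}
A network is balanced if $W_{p+1}^TW_{p+1}=W_pW_p^T$ for $1\le p<N$. Menon and Yu~\cite[Theorem 4]{MY} showed that the logarithm of the volume of the balanced factorizations of an invertible matrix $X$ is
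\begin{equation}
\label{eq:MY}
S(X)=\mathrm{const}+\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}} .
\end{equation}
Let $\mathcal S_\beta$ be the set of minimizers of $E-S/\beta$ among invertible matrices. They conjectured in~\cite[\S7.3]{MY} that the minima found by gradient descent arise as the limit of $\mathcal S_\beta$ when $\beta\to\infty$.

In fixed dimension, the two extreme values of $\tau$ in~\eqref{eq:gibbs} have been studied. The limit $\tau\to0$ leads to the factorization of least norm, and hence to the Schatten $2/N$ penalty~\cite{DKS}. The opposite limit leads to the renormalized entropy of Portilheiro, Liebana, Saxe and Orbanz~\cite{PLSO}. The assertion that a typical interpolating network generalizes is known as the volume hypothesis~\cite{Chiang}. Alexander, Slutzky, Ran-Milo and Cohen~\cite{ASRC} examined it for matrix factorization when the target has fixed size and either the hidden width or the depth tends to infinity.

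The work closest to ours is on Bayesian linear networks with a bounded number of outputs~\cite{Bassetti,HZ,LS,Yang}. There each layer acts through a Wishart matrix of bounded size. The rate function $H$ of Section~\ref{sec:psi}, and variational problems of the same form as~\eqref{eq:recursion}, appear in this literature; see especially~\cite{Bassetti,Yang}. In that setting they follow from Laplace's method in finite dimensions.

This reasoning is not available for the square network. The Wishart matrices have size $d$ and are far from their means. A typical network has $\Psi_N(X)$ of order $d$, which is much larger than the minimum in our theorems. The main task is to show that these fluctuations are of no help in fitting the data, whatever the measurements may be.

\section{Statement of results}
\label{sec:results}
\subsection{Overview}
The main results are Theorem~\ref{thm:entropy} and Theorem~\ref{thm:selection}. Theorem~\ref{thm:completion} applies them to low-rank recovery. Define
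\begin{equation}
\Psi_{N,V}(X)=\min\{\Psi_N(M):\ M\in\Md,\ P_VM=P_VX\}.
\end{equation}
We fix $\eta>0$ and sequences $m=m_d$ and $\kappa=\kappa_d$ such that
\begin{equation}
\label{eq:window}
d^{\eta}\Big(1+\frac md\Big)\leq\kappa\leq d^{1-\eta}.
\end{equation}
Here $m$ bounds the number of measurements, and $\kappa$ is the scale on which $\Psi_N$ is measured. When $\kappa=\Psi_{N,V}(X_*)$, the first inequality says that the cost $\kappa d$ of fitting the data is large compared with $m+d$. The second says that it is small compared with the number of parameters. After decreasing $\eta$, we may multiply $m$ and $\kappa$ by constants. All error terms are uniform in $V$ and $X_*$.

\subsection{The entropy of the interpolating networks}
\begin{theorem}
\label{thm:entropy}
Assume $\dim V\leq m$ and $\Psi_{N,V}(X_*)\leq\kappa$. If $0<\delta\leq1$ and $\log(1/\delta)\leq d^{o(1)}$, then
\begin{equation}
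\log\gamma\big\{\ww:\ \|P_V(\phi(\ww)-X_*)\|\leq\delta\big\}=-d\,\Psi_{N,V}(X_*)+o(\kappa d).
\end{equation}
\end{theorem}

\begin{remark}
We have $\psi_N(s)\sim s^2/2$ as $s\to0$, and $\psi_N(s)\sim\frac N2s^{2/N}$ as $s\to\infty$. Thus small singular values are penalized as in a network of depth one, and the depth acts on the large ones. The function $\psi_2$ is strictly convex. For $N\geq3$ the variational problem is not convex.
\end{remark}

\subsection{The selection principle}
The set of nearly optimal interpolants is
\[
\mathcal I_\eps=\{M\in\Md:\ E(M)=0,\ \ \Psi_N(M)\leq\Psi_{N,V}(X_*)+\eps\kappa\}.
\]
In the next theorem, $V'$ is the span of the training measurements together with any test measurements fixed in advance.

\begin{theorem}
\label{thm:selection}
Assume $V\subset V'$, $\dim V'\leq m$ and $\Psi_{N,V}(X_*)\leq\kappa$. Assume also that $\beta/d\to\infty$ and $\log\beta\leq d^{o(1)}$. Fix $\eps\in(0,1)$. For large $d$, with $\mu_\beta$-probability at least $1-e^{-\eps\kappa d/3}$, there is an $M\in\mathcal I_\eps$ such that
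\begin{equation}
\|P_{V'}(\phi(\ww)-M)\|\leq3\sqrt{\kappa d/\beta}.
\end{equation}
\end{theorem}
The temperature, and with it the right hand side, may be smaller than every power of $1/d$.

\subsection{Matrix completion and matrix sensing}
We now restore $\tau$. Fix $r$ and $a_1\geq\cdots\geq a_r>0$, and let $X_*$ have the SVD $\sum_{i\le r} a_iu_iv_i^T$. Let $m=\dim V$ and $\rho=m/d^2$. We assume that
\begin{equation}
\label{eq:isotropy}
\omega:=\max_{i,j\leq r}\big\|\rho^{-1}P_V(u_iv_j^T)-u_iv_j^T\big\|_\op\longrightarrow0 .
\end{equation}
When $m\geq d^{1+\eta}$, this holds with probability tending to one in the two standard models.
\begin{enumerate}
\item[(a)] \emph{Matrix completion.} Entries are observed independently with equal probability, and the coordinates of $u_i$ and $v_i$ are at most $d^{-1/2+o(1)}$ in modulus. By~\cite[Theorem 6.3]{CR}, $\omega$ is at most $o(1)$ plus $C\sqrt{d\log d/\rho}$ times the largest entry, in modulus, of the matrices $u_iv_j^T$.
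\item[(b)] \emph{Gaussian sensing.} The subspace $V$ is uniformly distributed. If $\|Z\|=1$, then $P_VZ=\xi Z+\sqrt{\xi(1-\xi)}\,Z'$, where $\xi/\rho\to1$ and $Z'$ is uniform on the unit sphere of $Z^\perp$. Hence $\omega=o(1)+O((\rho d)^{-1/2})$.
\end{enumerate}

For $0<\alpha<\infty$ define
\begin{equation}
\theta_\alpha(a)=\operatorname*{argmin}_{s\geq0}\big[Ns^{2/N}+\alpha(s-a)^2\big],\qquad
\alpha_c(a)=\frac{(N-1)^{2-2/N}}{(N-2)^{1-2/N}\,a^{2-2/N}},
\end{equation}
with $0^0=1$, and set $\theta_\infty(a)=a$. The number $\alpha_c(a)$ is the infimum of $Ns^{2/N-1}/(2a-s)$ over $0<s<2a$. Therefore $\theta_\alpha(a)=0$ when $\alpha<\alpha_c(a)$. When $\alpha>\alpha_c(a)$, it is the largest root of $s+\alpha^{-1}s^{2/N-1}=a$. For $N=2$ this gives $\theta_\alpha(a)=(a-1/\alpha)_+$. For $N\geq3$ there is a jump from $0$ to $\frac{N-2}{N-1}a$ at $\alpha_c(a)$.

\begin{theorem}
\label{thm:completion}
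Assume~\eqref{eq:isotropy}, and assume that~\eqref{eq:window} holds with $\kappa=\tau^{-2}$. Let $\beta\tau^{2N}/d\to\infty$, $\log\beta\leq d^{o(1)}$, and
\begin{equation}
\frac{m}{d^2\tau^{2N-2}}\longrightarrow\alpha\in(0,\infty].
\end{equation}
If $N\geq3$, assume that $\alpha\neq\alpha_c(a_i)$ for all $i$. Then, in $\mu_\beta$-probability,
\begin{equation}
\|\phi(\ww)-X_\alpha\|\longrightarrow0,\qquad\text{where}\quad X_\alpha=\sum_{i=1}^r\theta_\alpha(a_i)\,u_iv_i^T.
\end{equation}
\end{theorem}

\begin{remark}
One may take $\tau=d^{-b}$ with $\frac1{2N}<b<\frac1{2N-2}$, and $m\sim\alpha d^2\tau^{2N-2}$. Then $m$ ranges over all powers of $d$ strictly between $d$ and $d^{1+1/N}$. When $\alpha=\infty$ the target is recovered with vanishing error.
\end{remark}

\subsection{The conjecture of Menon and Yu}
The first proposition shows that the conjecture fails as stated. The second shows that the equilibrium in Theorem~\ref{thm:completion} need not be the limit of the noiseless flow.

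\begin{proposition}
\label{prop:empty}
If $d\geq2$ and $V\neq\Md$, then $\mathcal S_\beta$ is empty for every $\beta\in(0,\infty)$.
\end{proposition}

\begin{proposition}
\label{prop:flow}
In the setting of Theorem~\ref{thm:completion}, let $N\geq3$, $\alpha<\infty$ and $m/d\to\infty$, and let $V$ be uniformly distributed. Draw $\ww(0)$ from $\gamma$, independently of $V$. With probability tending to one, the gradient flow of $E\circ\phi$ converges to a network with $E(X)=0$ and $\|X\|_\op\leq(4\tau)^N$.
\end{proposition}
For large $\alpha$, the noiseless flow therefore fits the data without learning the target, while the equilibrium of~\eqref{eq:langevin} is close to the target.

\subsection{Organization of proofs}
Section~\ref{sec:psi} establishes a recursion in the depth for $\Psi_N$. The two bounds in Theorem~\ref{thm:entropy} follow this recursion one layer at a time, in Sections~\ref{sec:upper} and~\ref{sec:lower}. The results stated above are deduced from these bounds in Section~\ref{sec:selection}, which also contains the proofs of the two propositions.

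\section{A recursion in the depth}
\label{sec:psi}
Define $\psi_p$, $\Psi_p$ and $\Psi_{p,V}$ as above for every depth $p\geq1$; the function $\Psi_p$ makes sense for rectangular matrices. In particular $\Psi_1(M)=\frac12\|M\|^2$. Let $x_p(s)\geq1$ be the root of $x^p-x^{p-1}=s^2$. Set
\[
h(z)=z-1-\log z,\qquad H(D)=\tfrac12\Tr h(D)\quad\text{for }D\succ0 .
\]
Differentiation in $z$ shows that
\begin{equation}
\label{eq:f}
f_p(s^2):=\psi_p(s)=\tfrac12\min_{z>0}\big[(p-1)h(z)+s^2z^{1-p}\big],
\end{equation}
with the minimum attained at $x=x_p(s)$. Hence $f_p$ is concave, increasing and $C^1$ on $[0,\infty)$, with $f_p(0)=0$ and $f_p'(s^2)=\frac12x^{1-p}$. It follows that $\Psi_p(M)=\Tr f_p(M^TM)$ is a concave and increasing function of $M^TM$, and likewise of $MM^T$. We also have $\Psi_p(\lambda M)\leq\lambda^2\Psi_p(M)$ for $\lambda\geq1$, and
\begin{equation}
\label{eq:psi-bounds}
x_p(s)-1\leq2\psi_p(s),\qquad c\min(s^2,s^{2/p})\leq\psi_p(s)\leq\min\big(\tfrac12s^2,\tfrac p2s^{2/p}\big).
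\end{equation}

\begin{lemma}
\label{le:psi}
\begin{enumerate}
\item[(a)] $\Psi_p(M+M')^{1/2}\leq\Psi_p(M)^{1/2}+\Psi_p(M')^{1/2}$.
\item[(b)] For every $M$,
\begin{equation}
\label{eq:recursion}
\Psi_{p+1}(M)=\min_{D\succ0}\big[H(D)+\Psi_p(D^{-1/2}M)\big].
\end{equation}
The minimum is attained at $D=x_{p+1}\big((MM^T)^{1/2}\big)$, which satisfies $I\preceq D\preceq I+MM^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\lambda>0$ we have
\[
(M+M')^T(M+M')\preceq(1+\lambda)M^TM+(1+\lambda^{-1})M'^TM'.
\]
Rotfel'd's inequality states that $\Tr f_p$ is subadditive on positive semidefinite matrices. Thus $\Psi_p(M+M')\leq(1+\lambda)\Psi_p(M)+(1+\lambda^{-1})\Psi_p(M')$. Now optimize in $\lambda$.

(b) If $x=x_{p+1}(s)$ then $x_p(s/\sqrt x)=x$. This gives equality in~\eqref{eq:recursion} at the stated $D$. It remains to prove that $\Psi_{p+1}(D^{1/2}M)\leq H(D)+\Psi_p(M)$ for all $D$ and $M$. The function $z\mapsto\psi_{p+1}(e^z)$ is increasing and convex, because $s\psi_{p+1}'(s)=x_{p+1}(s)-1$. Horn's inequalities for the singular values of a product therefore reduce the claim to scalars $D$ and $M=s$. In that case, put $x=x_p(s)$ and take $z=(Dx^{p-1})^{1/p}$ in formula~\eqref{eq:f} for $\psi_{p+1}(\sqrt D s)$. The claim follows since $p\,h(z)\leq h(D)+(p-1)h(x)$, by the convexity of $h\circ\exp$.
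\end{proof}

For $p\geq2$ and $F\succ0$, apply~\eqref{eq:recursion} $p-1$ times to $M^T$, with $D=F^{1/(p-1)}$. We obtain a quadratic majorant
\begin{equation}
\label{eq:majorant}
\Psi_p(M)\leq Q_F(M):=\tfrac12\Tr(MF^{-1}M^T)+c_F,\qquad c_F=(p-1)H(F^{1/(p-1)}).
\end{equation}
For $p=1$ we use only $F=I$, with $c_I=0$.

\section{The upper bound on the entropy}
\label{sec:upper}
\subsection{Overview}
Let $X_p=W_p\cdots W_1$. We prove the following estimate by induction on $p$.
\begin{proposition}
\label{prop:upper}
For $1\leq p\leq N$, uniformly in $\dim V\leq m$ and $0\leq u\leq\kappa$,
\[
\gamma\{\Psi_{p,V}(X_p)>u\}\leq\exp(-du+o(\kappa d)).
\]
\end{proposition}
A Chernoff bound would see only the convex envelope of $\Psi_p$. We show instead that $\Psi_p$ may be replaced by one of $e^{o(\kappa d)}$ quadratic majorants. Once the majorant and a Lagrange multiplier are fixed, a new layer enters only through $m$ linear statistics of a Wishart matrix. The use of a small family of gradients is borrowed from the theory of nonlinear large deviations~\cite{Augeri,CD}.

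\subsection{Proof of Proposition~\ref{prop:upper}}
We first state two lemmas; they are proved in Section~\ref{subsec:upper-lemmas}. Fix $p<N$ and $V$, and write $W=W_{p+1}$. In this section $\ell=\log^2d$ and $k=\lceil\kappa/\ell\rceil$. By~\eqref{eq:kyfan}, the event
\[
\Omega=\{\|W_{(k)}\|^2\leq9\kappa\}
\]
has probability at least $1-e^{-2\kappa d}$. On $\Omega$ we have $\|W\|_\op^2\leq9\kappa$ and $\sigma_k(W)^2\leq9\ell$. To avoid the small singular values of $W$, we introduce
\[
\hat W=\big(\sqrt{1-1/\ell}\;W,\ \ \ell^{-1/2}I\big)\in\R^{d\times2d},\qquad
\hat A=\hat W\hat W^T=(1-\tfrac1\ell)WW^T+\tfrac1\ell I .
\]

\begin{lemma}
\label{le:cramer}
Let $\mathcal L$ be a linear map of rank at most $m$ on the symmetric matrices, and let $J_{\mathcal L}=\min\{H(D):D\succ0,\ \mathcal LD=\mathcal L\hat A\}$. For large $d$ and $1\leq u\leq\kappa$,
\[
\PP(\Omega\cap\{J_{\mathcal L}>u\})\leq(3d^3)^me^{-du}.
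\]
\end{lemma}

\begin{lemma}
\label{le:compress}
There is a set $\mathcal F$ of matrices $I\preceq F\preceq d^CI$, which depends on $V$ but not on $W$, such that $\log|\mathcal F|=o(\kappa d)$ and the following holds on $\Omega$. For every $M\in\Md$ with $\Psi_p(M)\leq\kappa$, there are $F\in\mathcal F$ and $\hat M\in\R^{2d\times d}$ with
\[
P_V(\hat W\hat M)=P_V(WM),\qquad Q_F(\hat M)\leq\Psi_p(M)+o(\kappa).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $p=1$, the variable $2d\,\Psi_{1,V}(W_1)$ is chi-squared with at most $m$ degrees of freedom. The probability in question is at most $\ell^{m/2}e^{-(1-1/\ell)du}$, as required.

Assume the estimate at depth $p$. Let $\mathcal V$ be a $d^{-q}$-net of the ball of radius $d$ in $V$, where $q$ is a large constant, so that $\log|\mathcal V|\leq Cm\log d=o(\kappa d)$. On $\Omega$, let $J$ be the maximum of $J_{\mathcal L}$ over the maps
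\[
\mathcal L D=P_V(D\Theta F),\qquad\Theta\in\mathcal V,\quad F\in\mathcal F.
\]
Off $\Omega$, let $J=\infty$. Then $J$ is a function of $W$ alone, and Lemma~\ref{le:cramer} gives
\begin{equation}
\label{eq:J}
\PP(J>u)\leq\exp(-du+o(\kappa d)),\qquad0\leq u\leq\kappa.
\end{equation}
We claim that whenever $J\leq\kappa$ and $\Psi_p(M)\leq\kappa$,
\begin{equation}
\label{eq:one-layer}
\Psi_{p+1,V}(WM)\leq J+\Psi_p(M)+o(\kappa).
\end{equation}

Let $y=P_V(WM)$, and take $F$ from Lemma~\ref{le:compress}. The minimizer of $Q_F$ on the affine space $\{M':P_V(\hat WM')=y\}$ has the form $\hat W^T\Theta F$ with $\Theta\in V$. Therefore
\[
y=P_V(\hat A\Theta F),\qquad\tfrac12\langle\Theta,y\rangle+c_F=Q_F(\hat W^T\Theta F)\leq\Psi_p(M)+o(\kappa).
\]
Since $\hat A\succeq I/\ell$ and $F\succeq I$, we have $\|\Theta\|^2\leq\ell\langle\Theta,y\rangle\leq3\ell\kappa\leq d^2$. Let $\Theta'$ be the nearest point of $\mathcal V$, and let $y'=P_V(\hat A\Theta'F)$. The norms of $\hat A$, $F$ and $\Theta$ are bounded by fixed powers of $d$. So for large $q$, both $\|y-y'\|$ and $|\langle\Theta,y\rangle-\langle\Theta',y'\rangle|$ are at most $1$.

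By the definition of $J$, there is a $D\succ0$ with $H(D)\leq J$ and $P_V(D\Theta'F)=y'$. Equations~\eqref{eq:recursion} and~\eqref{eq:majorant} give
\[
\Psi_{p+1}(D\Theta'F)\leq H(D)+Q_F(D^{1/2}\Theta'F)=H(D)+\tfrac12\langle\Theta',y'\rangle+c_F .
\]
The matrix $D\Theta'F+y-y'$ has projection $y$. Thus~\eqref{eq:one-layer} follows from Lemma~\ref{le:psi}(a).

Now let $J'=\Psi_{p,W^TV}(X_p)$, and let $M$ attain this minimum. Then $M-X_p\perp W^TV$, so $WM-X_{p+1}\perp V$. By~\eqref{eq:one-layer}, if $\Psi_{p+1,V}(X_{p+1})>u$ with $u\leq\kappa$, then
\[
\min(J,\kappa)+\min(J',\kappa)\geq u-o(\kappa).
\]
Since $X_p$ is independent of $W$, the induction hypothesis shows that $J'$ satisfies the bound~\eqref{eq:J} conditionally on $W$. Sum over the at most $\kappa+1$ values of the integer part of $\min(J,\kappa)$. Each term is at most $\exp(-du+o(\kappa d))$, which completes the induction.
\end{proof}

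\subsection{Proofs of Lemmas}
\label{subsec:upper-lemmas}
\begin{proof}[Proof of Lemma~\ref{le:cramer}]
The set $\mathcal K=\{D\succ0:H(D)\leq u\}$ is compact and convex. It contains the ball of radius $1/2$ about $I$, and lies in the ball of radius $d^2$ about $I$. On $\Omega$, the latter ball also contains $WW^T$. Let $g(\Lambda)=\max_{D\in\mathcal K}\langle\Lambda,D-I\rangle$.

If $J_{\mathcal L}>u$, then $\mathcal L\hat A\notin\mathcal L\mathcal K$. So there is a unit vector $\Lambda\in(\ker\mathcal L)^\perp$ with $\langle\Lambda,\hat A-I\rangle>g(\Lambda)\geq\frac12$. Because $\hat A-I=(1-1/\ell)(WW^T-I)$, it follows that
\[
\langle\Lambda,WW^T-I\rangle>g(\Lambda)+\frac1{2\ell}.
\]
Fix a $d^{-3}$-net of the unit sphere of $(\ker\mathcal L)^\perp$ with at most $(3d^3)^m$ points. On $\Omega$, the event $\mathcal E=\{\langle\Lambda',WW^T-I\rangle>g(\Lambda')\}$ then occurs for some $\Lambda'$ in the net.

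We bound $\PP(\mathcal E)$ by the argument of Csisz\'ar~\cite{Csiszar}. Let $\nu$ be the law of $W$ conditioned on $\mathcal E$. Its relative entropy is $-\log\PP(\mathcal E)$, and is at least the sum of the relative entropies of the $d$ columns. A law with second moment matrix $D/d$ has relative entropy at least $H(D)$ with respect to $\mathcal N(0,I/d)$. By the convexity of $H$,
\[
-\log\PP(\mathcal E)\geq d\,H(\E_\nu WW^T).
\]
The matrix $\E_\nu WW^T$ lies in an open half-space disjoint from $\mathcal K$. Hence the right hand side exceeds $du$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:compress}]
Let $\hat M$ minimize $\Psi_p$ subject to $P_V(\hat W\hat M)=P_V(WM)$. The matrix with blocks $(1-1/\ell)^{-1/2}M$ and $0$ is admissible, so
\[
\Psi_p(\hat M)\leq\Psi_p(M)+o(\kappa)\leq2\kappa.
\]
For $p=1$ we may take $\mathcal F=\{I\}$. Assume $p\geq2$, and set $k_1=\lceil d/\ell^2\rceil$ and $k_2=\lceil\ell\kappa\rceil$.

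\emph{Step 1. The multiplier.} Let $\hat M=\sum s_iu_iv_i^T$ be an SVD, and let $x_i=x_p(s_i)$. By~\eqref{eq:psi-bounds}, $\sum(x_i-1)\leq4\kappa$. In particular $x_k\leq1+4\ell$. The Lagrange condition is
\begin{equation}
\label{eq:lagrange}
\nabla\Psi_p(\hat M)=\sum_is_ix_i^{1-p}u_iv_i^T=\hat W^T\Theta_0\qquad\text{for some }\Theta_0\in V.
\end{equation}
Since $s_i^2x_i^{2-2p}\leq x_i-1$ and $\hat A\succeq I/\ell$, we have $\|\Theta_0\|^2\leq4\ell\kappa$. Fix a $d^{-1}$-net $\mathcal V_0$ of the ball of radius $d$ in $V$, and let $\Theta_1\in\mathcal V_0$ be the point nearest to $\Theta_0$.

\emph{Step 2. A subspace off which $\hat M$ is small.} Let $R\subset\R^d$ be spanned by
\begin{enumerate}
\item[(i)] the first $k_1$ right singular vectors of $\Theta_1$;
\item[(ii)] the images under $\Theta_0^T$ of the first $k$ left singular vectors of $W$;
\item[(iii)] $v_1,\ldots,v_k$.
\end{enumerate}
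Let $v\perp R$ be a unit vector. By (i), $|\Theta_0v|\leq\|\Theta_1\|/\sqrt{k_1}+d^{-1}$, so $|\Theta_0v|^2\leq C\ell^3\kappa/d$. By (ii), $|\hat W^T\Theta_0v|^2\leq(9\ell+1)|\Theta_0v|^2$. By (iii) and~\eqref{eq:lagrange}, $|\hat Mv|\leq x_k^{p-1}|\hat W^T\Theta_0v|$. Writing $\Pi=P_R$ and $\Pi^\perp=I-\Pi$, we conclude that
\[
\|\hat M\Pi^\perp\|_\op^2\leq\ell^C\kappa/d=o(1).
\]
Put $T=\hat M\Pi^\perp\hat M^T$. The concavity of $\Tr f_p$ gives
\[
\Psi_p(\hat M\Pi)=\Tr f_p(\hat M\hat M^T-T)\leq\Psi_p(\hat M)-\Tr\big(f_p'(\hat M\hat M^T)T\big).
\]
The matrix $\frac12I-f_p'(\hat M\hat M^T)$ is positive semidefinite, with trace $\frac12\sum(1-x_i^{1-p})\leq2p\kappa$. Therefore
\begin{equation}
\label{eq:split}
\Psi_p(\hat M\Pi)+\tfrac12\|\hat M\Pi^\perp\|^2\leq\Psi_p(\hat M)+2p\kappa\|T\|_\op=\Psi_p(\hat M)+o(\kappa).
\end{equation}

\emph{Step 3. The majorant.} Let $\tilde s_i$ and $\tilde v_i\in R$ be the nonzero singular values and the corresponding right singular vectors of $\hat M\Pi$. Set
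\[
F_0=I+\sum_{i\leq k_2}\big(x_p(\tilde s_i)^{p-1}-1\big)\tilde v_i\tilde v_i^T .
\]
By~\eqref{eq:f},
\[
Q_{F_0}(\hat M)=\sum_{i\leq k_2}\psi_p(\tilde s_i)+\frac12\sum_{i>k_2}\tilde s_i^2+\frac12\|\hat M\Pi^\perp\|^2 .
\]
For $i>k_2$ we have $\psi_p(\tilde s_i)\leq2/\ell$, and so $\frac12\tilde s_i^2=(1+o(1))\psi_p(\tilde s_i)$. Thus~\eqref{eq:split} gives $Q_{F_0}(\hat M)\leq\Psi_p(\hat M)+o(\kappa)$.

\emph{Step 4. Counting.} We have $F_0=I+LL^T$, where $L$ has $k_2$ columns, all in $R$. Let $U(\Theta_1)\in\R^{d\times k_1}$ be the matrix of the vectors in (i). Completing these to an orthonormal basis of $R$, we may write
\[
L=U(\Theta_1)L_1+L_2L_3,\qquad L_1\in\R^{k_1\times k_2},\quad L_2\in\R^{d\times2k},\quad L_3\in\R^{2k\times k_2},
\]
with all entries of the $L_j$ in $[-d^N,d^N]$. Round these entries to multiples of $d^{-q_0}$, and let $F$ be the resulting matrix $I+LL^T$. The map $F\mapsto Q_F(\hat M)$ is $d^C$-Lipschitz on $\{F\succeq I\}$. Hence $|Q_F(\hat M)-Q_{F_0}(\hat M)|\leq1$ for a large constant $q_0$.

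Let $\mathcal F$ consist of the matrices obtained from all $\Theta_1\in\mathcal V_0$ and all such rounded $L_1,L_2,L_3$. This set does not depend on $W$, and by~\eqref{eq:window},
\begin{align*}
\log|\mathcal F|&\leq C(m+k_1k_2+dk+kk_2)\log d\\
&\leq C(m+\kappa d/\ell+\kappa^2)\log d=o(\kappa d).\qedhere
\end{align*}
\end{proof}

\section{The lower bound on the entropy}
\label{sec:lower}
\subsection{Overview}
\begin{proposition}
\label{prop:lower}
Let $\delta$ be as in Theorem~\ref{thm:entropy}. If $\dim V\leq m$ and $\Psi_N(M)\leq\kappa$, then
\[
\gamma\{\|P_V(X-M)\|\leq\delta\}\geq\exp\big(-d\,\Psi_N(M)-o(\kappa d)\big).
\]
\end{proposition}
We reserve a few neurons in each hidden layer, and use them to build a balanced factorization of the leading part of $M$. The rest of $M$ is produced by tilting the remaining weights according to~\eqref{eq:recursion}. For a general $V$, the error left by the tilt cannot be removed cheaply by adjusting a single layer. It can be removed up to a matrix of small rank, which we assign to the reserved neurons.

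\subsection{Proof of Proposition~\ref{prop:lower}}
In this section
\[
\ell=\log^2(d/\delta),\qquad k=\lceil\kappa/\ell\rceil,\qquad k_0=\lceil\kappa d^{-\eta/2}\rceil,\qquad n=d-2k.
\]
Note that $\ell=d^{o(1)}$. Let $M_0=M-M_{(k)}$. Then $\Psi_N(M)=\Psi_N(M_{(k)})+\Psi_N(M_0)$, and $\|M_0\|_\op\leq\ell^C$ by~\eqref{eq:psi-bounds}.

The \emph{core} of the network consists of the upper left blocks $W_N^\circ\in\R^{d\times n}$, $W_1^\circ\in\R^{n\times d}$, and $W_p^\circ\in\R^{n\times n}$ for $1<p<N$. Let $B=W_N^\circ\cdots W_2^\circ$, and let $\gamma^\circ$ be the law of $(W_N^\circ,\ldots,W_2^\circ)$ under $\gamma$. We write $\KL$ for relative entropy.

\begin{lemma}
\label{le:tilt}
There are a law $\nu$ for $(W_N^\circ,\ldots,W_2^\circ)$, and a function $Z_1\in\R^{n\times d}$ of these matrices, such that
\begin{equation}
\label{eq:cost}
\KL(\nu\,|\,\gamma^\circ)+\tfrac d2\,\E_\nu\|Z_1\|^2\leq d\,\Psi_N(M_0)+o(\kappa d).
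\end{equation}
Moreover, with $\nu$-probability $1-o(1)$,
\begin{enumerate}
\item[(i)] $\|B\|_\op+\|Z_1\|_\op\leq\ell^C$;
\item[(ii)] $\|P_V(BZ_1-M_0)\|^2\leq\ell^C(1+m/d)$;
\item[(iii)] $\|B^T\Theta\|^2+\|\Theta_{(k_0)}\|^2\geq c\|\Theta\|^2$ for all $\Theta\in V$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{le:correct}
If (i)--(iii) hold, there are $Z\in\R^{n\times d}$ and $Y\in\Md$ such that
\[
\|P_V(BZ+Y-M_0)\|\leq\delta/2,\qquad\operatorname{rank}Y\leq k,\qquad\|Z-Z_1\|^2+\|Y\|^2=o(\kappa).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal G$ be the event (i)--(iii), and condition on a value of $(W_N^\circ,\ldots,W_2^\circ)$ in $\mathcal G$. Write an SVD $M_{(k)}+Y=U\Sigma\tilde U^T$ with $\Sigma$ of size $2k\times2k$. We prescribe the entries outside the core as follows:
\[
W_N=\begin{pmatrix}W_N^\circ&U\Sigma^{1/N}\end{pmatrix},\qquad
W_p=\begin{pmatrix}W_p^\circ&0\\0&\Sigma^{1/N}\end{pmatrix},\qquad
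W_1=\begin{pmatrix}W_1^\circ\\\Sigma^{1/N}\tilde U^T\end{pmatrix}.
\]
Let $\Pi$ be the projection of $\R^{n\times d}$ onto $B^TV$. We also prescribe $\Pi W_1^\circ=\Pi Z$. These choices give $P_VX=P_V(BZ+Y+M_{(k)})$, which is within $\delta/2$ of $P_VM$.

We have prescribed a value $z$ for a Gaussian vector $g\sim\mathcal N(0,I/d)$ of dimension at most $m+4Nkd$. For every $\eps>0$ we have $\frac N2s^{2/N}\leq(1+\eps)\psi_N(s)+C_\eps$. Since $k=o(\kappa)$, Lemma~\ref{le:psi}(a) gives
\[
\tfrac12|z|^2\leq\tfrac12\|Z\|^2+\tfrac N2\Tr\Sigma^{2/N}\leq\tfrac12\|Z\|^2+\Psi_N(M_{(k)})+o(\kappa).
\]
Let $\delta'=\delta d^{-N}$. A change of variables and the symmetry of the ball give
\[
\PP(|g-z|\leq\delta')\geq e^{-d|z|^2/2}\,\PP(|g|\leq\delta')\geq e^{-d|z|^2/2-C\sqrt\ell\,(m+kd)},
\]
and $\sqrt\ell\,(m+kd)=o(\kappa d)$. Independently of $g$, we have $\|W_1^\circ-\Pi W_1^\circ\|\leq2\sqrt d$ with probability at least $3/4$. When both events occur, every layer has operator norm at most $d$, before and after $g$ is replaced by $z$. This replacement therefore changes $X$ by at most $Nd^{N-1}\delta'\leq\delta/2$. Hence
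\[
\gamma\{\|P_V(X-M)\|\leq\delta\}\geq e^{-d\Psi_N(M_{(k)})-o(\kappa d)}\;\E_{\gamma^\circ}\big[1_{\mathcal G}\,e^{-d\|Z\|^2/2}\big].
\]
Finally, apply Jensen's inequality under $\nu(\cdot\,|\,\mathcal G)$. The negative part of $\log(\dd\nu/\dd\gamma^\circ)$ has $\nu$-mean at most $1$, so
\[
\log\E_{\gamma^\circ}\big[1_{\mathcal G}\,e^{-d\|Z\|^2/2}\big]\geq\log\nu(\mathcal G)-\frac{\KL(\nu\,|\,\gamma^\circ)+1+\frac d2\E_\nu[1_{\mathcal G}\|Z\|^2]}{\nu(\mathcal G)} .
\]
By Lemmas~\ref{le:tilt} and~\ref{le:correct}, this is at least $-d\,\Psi_N(M_0)-o(\kappa d)$.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{le:tilt}]
Let $(\Gamma_N,\ldots,\Gamma_2)$ have law $\gamma^\circ$, and let $Z_N=M_0$. For $p=N,\ldots,2$ define in turn
\[
D_p=x_p\big((Z_pZ_p^T)^{1/2}\big),\qquad W_p^\circ=D_p^{1/2}\Gamma_p,\qquad Z_{p-1}=\frac dn\,\Gamma_p^TD_p^{-1/2}Z_p .
\]
Let $\nu$ be the law of $(W_N^\circ,\ldots,W_2^\circ)$. The $\Gamma_p$ and $Z_p$ can be recovered successively from these matrices.

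Condition on $\Gamma_N,\ldots,\Gamma_{p+1}$. The $n$ columns of $W_p^\circ$ are then independent $\mathcal N(0,D_p/d)$, so their relative entropy is $nH(D_p)$. The conditional mean of $Z_{p-1}^TZ_{p-1}$ is $\frac dnZ_p^TD_p^{-1}Z_p$. Concavity and Lemma~\ref{le:psi}(b) give
\[
\E H(D_p)+\E\Psi_{p-1}(Z_{p-1})\leq\tfrac dn\,\E\Psi_p(Z_p).
\]
Iterate this inequality and use the chain rule for relative entropy. The left hand side of~\eqref{eq:cost} is at most $d(d/n)^{N-1}\Psi_N(M_0)$, and $d/n\to1$.

(i) Since $I\preceq D_p\preceq I+Z_pZ_p^T$, the operator norms of $Z_p$, $D_p$ and $W_p^\circ$ are bounded by a fixed polynomial in $\ell$ and in the operator norms of those $\Gamma_j$ on which they depend. These norms have bounded moments, and all are at most $3$ with probability $1-o(1)$.

(ii) The difference $BZ_1-M_0$ telescopes to
\[
\sum_{p=2}^NL_p\big(\tfrac dn\Gamma_p\Gamma_p^T-I\big)R_p,\qquad L_p=W_N^\circ\cdots W_{p+1}^\circ D_p^{1/2},\quad R_p=D_p^{-1/2}Z_p .
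\]
The matrices $L_p$ and $R_p$ are independent of $\Gamma_p$. The inner product of the $p$-th term with a unit vector of $\Md$ thus has second moment at most $\frac2n\E\big[\|L_p\|_\op^2\|R_p\|_\op^2\big]\leq\ell^C/d$. Sum over an orthonormal basis of $V$ and apply Markov's inequality.

(iii) Fix a unit vector $\Theta\in V$. There is nothing to prove unless $\|\Theta_{(k_0)}\|^2\leq\frac12$. In that case $T=\Theta-\Theta_{(k_0)}$ satisfies $\|T\|^2\geq\frac12$ and $\|T\|_\op^2\leq1/k_0$. Moreover $\|B^T\Theta\|\geq\|B^TT\|$, because $T$ is obtained by multiplying $\Theta$ on the right by an orthogonal projection.

For a fixed matrix $T'$, the lower tail bound for weighted chi-squared sums~\cite[Lemma 1]{LM} gives
\[
\PP\big(\|\Gamma_p^TT'\|\leq\tfrac12\|T'\|\big)\leq\exp\big(-cd\,\|T'\|^2/\|T'\|_\op^2\big).
\]
Apply this conditionally, for $p=N,\ldots,2$, to $T'=D_p^{1/2}(W_N^\circ\cdots W_{p+1}^\circ)^TT$. Suppose that the earlier steps have succeeded and that $\|\Gamma_j\|_\op\leq3$ for $j>p$. Then $\|T'\|\geq2^{-N}$, since each $D_j\succeq I$, and $\|T'\|_\op^2\leq\ell^C/k_0$. Consequently
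\[
\PP\Big(\max_p\|\Gamma_p\|_\op\leq3,\ \ \|B^T\Theta\|<2^{-N}\Big)\leq N\exp(-dk_0\ell^{-C}).
\]
By~\eqref{eq:window}, $dk_0\geq d^{\eta/2}(d+m)$. We may therefore take a union bound over a $d^{-1}$-net of the unit sphere of $V$. By (i), the square root of the left hand side of (iii) is an $\ell^C$-Lipschitz function of $\Theta$. So the bound extends from the net to the sphere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:correct}]
Let $\lambda=(1+\|B\|_\op^2)^{-1}\geq\ell^{-C}$. Define $\Theta_j\in V$ by
\[
\Theta_0=P_V(M_0-BZ_1),\qquad\Theta_{j+1}=\Theta_j-\lambda P_V\big(BB^T\Theta_j+(\Theta_j)_{(k_0)}\big).
\]
Let $b_j=\|B^T\Theta_j\|^2+\|(\Theta_j)_{(k_0)}\|^2$. The matrix $BB^T\Theta_j+(\Theta_j)_{(k_0)}$ has inner product $b_j$ with $\Theta_j$, and its squared norm is at most $b_j/\lambda$. Hence, by (iii),
\[
\|\Theta_{j+1}\|^2\leq\|\Theta_j\|^2-\lambda b_j\leq(1-c\lambda)\|\Theta_j\|^2 .
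\]
Thus $\lambda\sum_j\|\Theta_j\|\leq C\|\Theta_0\|$, and $\|\Theta_{j_*}\|\leq\delta/2$ for some $j_*\leq\ell^C$. Set
\[
Z=Z_1+\lambda\sum_{j<j_*}B^T\Theta_j,\qquad Y=\lambda\sum_{j<j_*}(\Theta_j)_{(k_0)} .
\]
Then $P_V(M_0-BZ-Y)=\Theta_{j_*}$, and $\operatorname{rank}Y\leq\ell^Ck_0\leq k$ for large $d$. By (i), (ii) and~\eqref{eq:window}, $\|Z-Z_1\|^2+\|Y\|^2\leq\ell^C(1+m/d)=o(\kappa)$.
\end{proof}

\section{Proof of the selection principle and its consequences}
\label{sec:selection}
\subsection{Entropy and selection}
Write $\Psi_*=\Psi_{N,V}(X_*)$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The lower bound is Proposition~\ref{prop:lower}, applied to an optimal interpolant. If $\|P_V(X-X_*)\|\leq1$, then Lemma~\ref{le:psi}(a) gives $\Psi_{N,V}(X)^{1/2}\geq\Psi_*^{1/2}-1$, and so $\Psi_{N,V}(X)\geq\Psi_*-o(\kappa)$. The upper bound now follows from Proposition~\ref{prop:upper}.
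\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Theorem~\ref{thm:entropy} with $\delta=\beta^{-1/2}$ gives $\mathcal Z_\beta\geq e^{-d\Psi_*-o(\kappa d)}$. Hence every event $\mathcal E$ satisfies
\begin{equation}
\label{eq:transfer}
\mu_\beta(\mathcal E)\leq e^{d\Psi_*+o(\kappa d)}\,\gamma(\mathcal E)\,\sup_{\mathcal E}e^{-\beta E\circ\phi}.
\end{equation}
The event $\|P_V(X-X_*)\|^2>9\kappa d/\beta$ therefore has probability at most $e^{-3\kappa d}$. By Proposition~\ref{prop:upper}, with $2\kappa$ in place of $\kappa$, the event $\Psi_{N,V'}(X)>\Psi_*+\eps\kappa/2$ has probability at most $e^{-\eps\kappa d/2+o(\kappa d)}$.

Outside these two events, let $M'$ attain $\Psi_{N,V'}(X)$, and put $M=M'+P_V(X_*-X)$. Then $M$ is an interpolant, and $P_{V'}(X-M)=P_V(X-X_*)$. Since $\kappa d/\beta=o(\kappa)$, Lemma~\ref{le:psi}(a) shows that $M\in\mathcal I_\eps$ for large $d$.
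\end{proof}

\subsection{The learning curve}
We work under the hypotheses of Theorem~\ref{thm:completion}. Note that $\tau\to0$ and $\rho\to0$. Set
\[
\varphi(\sigma)=\tau^2\psi_N(\sigma/\tau^N),\qquad\Phi(M)=\sum_i\varphi(\sigma_i(M))=\tau^2\Psi_N(M/\tau^N).
\]
Then $\varphi(\sigma)\to\frac N2\sigma^{2/N}$ uniformly on bounded sets, and by~\eqref{eq:psi-bounds},
\begin{equation}
\label{eq:varphi}
c\min\big(\tau^{2-2N}\sigma^2,\sigma^{2/N}\big)\leq\varphi(\sigma)\leq\min\big(\tfrac12\tau^{2-2N}\sigma^2,\tfrac N2\sigma^{2/N}\big).
\end{equation}

\begin{lemma}
\label{le:variational}
If $M=M_d$ is a sequence of interpolants with $\Phi(M)\leq\min_{E=0}\Phi+o(1)$, then $\|M-X_\alpha\|_\op\to0$.
\end{lemma}
\begin{proof}
Let $\mathcal T=\operatorname{span}\{u_iv_j^T:i,j\leq r\}$, which we identify with $\R^{r\times r}$. On $\mathcal T$ define
\[
G(T)=\frac N2\sum_i\sigma_i(T)^{2/N}+\frac\alpha2\|T-X_*\|^2,
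\]
with $\infty\cdot0=0$. By von Neumann's trace inequality and its equality case, a minimizer has an SVD in common with $X_*$. Hence $X_\alpha$ is the unique minimizer of $G$.

Consider the interpolant $X_\alpha+\Delta$, where $\Delta=P_V(X_*-X_\alpha)$. By~\eqref{eq:isotropy}, we have $\|P_VZ\|^2=(1+o(1))\rho\|Z\|^2$ uniformly for $Z\in\mathcal T$. Weyl's inequalities give $\sigma_i(X_\alpha+\Delta)\leq\sigma_i(X_\alpha)+o(1)$ and $\sigma_{r+i}(X_\alpha+\Delta)\leq\sigma_i(\Delta)$. Since $\rho\tau^{2-2N}\to\alpha$, the bound~\eqref{eq:varphi} yields
\begin{equation}
\label{eq:Phi-upper}
\Phi(M)\leq\Phi(X_\alpha+\Delta)+o(1)\leq G(X_\alpha)+o(1).
\end{equation}
In particular $\|M\|_\op\leq C$.

Choose $\zeta\to0$ so slowly that $\omega/\zeta^2\to0$. Split the SVD as $M=M^++M^-$, where $M^-$ contains the singular values below $\zeta\tau^N$. For $\zeta\tau^N\leq\sigma\leq C$ we have $\varphi(\sigma)\geq c\zeta^2\sigma$, so $\|M^+\|_*\leq C/\zeta^2$. Let $T=P_{\mathcal T}M^+$ and $Z=X_*-T\in\mathcal T$. Because $M$ is an interpolant, \eqref{eq:isotropy} gives
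\[
\langle P_VZ,M^-\rangle=\langle P_VZ,X_*-M^+\rangle\geq\rho\|Z\|^2-C\rho\,\omega\|Z\|\,\|X_*-M^+\|_* .
\]
By the Cauchy--Schwarz inequality, $\|M^-\|\geq\sqrt\rho\,(\|Z\|-o(1))$. Also $\Phi(M)=\Phi(M^+)+\Phi(M^-)$ and $\Phi(M^-)=(\frac12+o(1))\tau^{2-2N}\|M^-\|^2$.

Pass to a subsequence along which $T\to\bar T$, and $\sigma_i(M)\to\bar\sigma_i$ for $i\leq r+1$. Then $\bar\sigma_i\geq\sigma_i(\bar T)$, since $T$ is a compression of $M^+$. Together with~\eqref{eq:Phi-upper}, these estimates give
\[
G(X_\alpha)\geq\frac N2\sum_{i\leq r+1}\bar\sigma_i^{2/N}+\frac\alpha2\|X_*-\bar T\|^2\geq G(\bar T).
\]
Hence $\bar T=X_\alpha$, $\bar\sigma_i=\sigma_i(X_\alpha)$ for $i\leq r$, and $\bar\sigma_{r+1}=0$. It follows that $\|M-M_{(r)}\|_\op\to0$, $P_{\mathcal T}M_{(r)}\to X_\alpha$ and $\|M_{(r)}\|\to\|X_\alpha\|$. The last two limits imply $\|M_{(r)}-X_\alpha\|\to0$. Every subsequence has a further subsequence of this kind, which proves the lemma.
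\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Rescale to $\tau=1$, and take $\kappa=\frac N2\tau^{-2}\sum a_i^{2/N}$, so that $\Psi_*\leq\kappa$. Let $u$ and $v$ range over a $\frac14$-net of the unit sphere of $\R^d$ with at most $9^d$ points. Since $81^d=e^{o(\kappa d)}$, the conclusion of Theorem~\ref{thm:selection} holds simultaneously for all the spaces $V'=V+\R\,uv^T$, with probability tending to one. Return to the original scale, and let $\mathcal I_\eps$ denote the rescaled set. We obtain
\[
\|X-X_\alpha\|_\op\leq2\max_{u,v}u^T(X-X_\alpha)v\leq2\sup_{M\in\mathcal I_\eps}\|M-X_\alpha\|_\op+o(1).
\]
By Lemma~\ref{le:variational}, the right hand side tends to zero as $d\to\infty$ and then $\eps\to0$. Thus $\|X-X_\alpha\|_\op\to0$ in probability.

By~\eqref{eq:kyfan} and~\eqref{eq:transfer}, with probability tending to one, $\sigma_i(W_p)^2\leq C(\tau^2+1/i)$ for all $i$ and $p$. Since $\sigma_{N(i-1)+1}(X)\leq\prod_p\sigma_i(W_p)$, we get $\sigma_i(X)^2\leq C(\tau^{2N}+i^{-N})$. For each fixed $j$, therefore,
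\[
\|X-X_\alpha\|^2\leq(j+r)\|X-X_\alpha\|_\op^2+Cd\tau^{2N}+Cj^{1-N}.
\]
Because $\alpha>0$, we have $d\tau^{2N}\leq C\tau^2m/d\leq Cd^{-\eta}$. Let $d\to\infty$ and then $j\to\infty$.
\end{proof}

\subsection{The free energy and the gradient flow}
\begin{proof}[Proof of Proposition~\ref{prop:empty}]
For $i<j$, the ratio in~\eqref{eq:MY} is at least $\sigma_i^{2-2/N}$. In terms of exterior powers, this gives
\[
S(X)\geq\mathrm{const}+\Big(1-\frac1N\Big)\sum_{j=1}^{d-1}\log\|\wedge^jX\|_\op .
\]
Take a nonzero $Z\perp V$, and let $X_s=I+sZ$. The loss $E(X_s)$ is constant, and $X_s$ is invertible for large $s$. Each $\wedge^jX_s$ is a nonzero polynomial in $s$, so its norm stays away from zero as $s\to\infty$. For $j=1$ the norm diverges. Hence $E-S/\beta$ is unbounded below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $B=W_N\cdots W_2$ and $R=P_V(X-X_*)$. Realize $V$ as the span of independent standard Gaussian matrices $G_1,\ldots,G_m$. We use the Chevet--Gordon inequalities~\cite{Gordon}, combined with Gaussian concentration, in the following form. Let $\mathfrak n$ be a seminorm on $\Md$ with $\mathfrak n\leq b\|\cdot\|$. With probability tending to one,
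\[
\big|\mathfrak n\big(\textstyle\sum_i z_iG_i\big)-\E\,\mathfrak n(G_1)\big|\leq2b\sqrt m\qquad\text{for all unit vectors }z\in\R^m.
\]
Apply this to $\|\Theta\|$, $\|\Theta\|_\op$ and $\|B(0)^T\Theta\|$. With probability tending to one, we have $\|W_p(0)\|_\op\leq3\tau$ and $\|B(0)\|^2=(1+o(1))d\tau^{2N-2}$, and hence
\[
\|\Theta\|_\op\leq4\sqrt\rho\,\|\Theta\|,\qquad\|B(0)^T\Theta\|\geq\tfrac12\tau^{N-1}\|\Theta\|\qquad\text{for all }\Theta\in V.
\]
We may also assume that $\|R(0)\|\leq C\sqrt\rho$, since $V$ is independent of $X(0)$ and $d\tau^{2N}\to0$.

Suppose that $\max_p\|W_p(t)-W_p(0)\|_\op\leq c\tau$ on an interval $[0,t_1]$, with $c$ small. On this interval $\|B^TR\|\geq\frac14\tau^{N-1}\|R\|$. Since $\frac{\dd}{\dd t}\frac12\|R\|^2\leq-\|\dot W_1\|^2=-\|B^TR\|^2$, we obtain
\[
\|R(t)\|\leq C\sqrt\rho\,e^{-\tau^{2N-2}t/16},\qquad
\|\dot W_p\|_\op\leq(4\tau)^{N-1}\|R\|_\op\leq C\rho\,\tau^{N-1}e^{-\tau^{2N-2}t/16}.
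\]
Each layer therefore moves by at most $C\rho\tau^{1-N}\leq C\tau^{N-1}$ in operator norm. This is $o(\tau)$ because $N\geq3$. So the supposition holds for all time, the flow converges, and the limit satisfies $R=0$ and $\|X\|_\op\leq(4\tau)^N$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{Entropy and implicit bias}
The networks selected in Theorem~\ref{thm:completion} are far from having minimal norm. By~\eqref{eq:transfer} and the concentration of chi-squared variables, $\|\ww\|^2=(1+o(1))Nd\tau^2$ under $\mu_\beta$, just as under $\gamma$. This grows like a power of $d$, although the data can be fitted by a network of bounded norm. Nearly all of the weight is noise, and the low-rank structure appears because most of the interpolating networks at this scale have it.

The function $\Psi_N$ plays the role, for the equilibrium of a full matrix network, that the regularizer of Woodworth \emph{et al.}~\cite{Woodworth} plays for the gradient flow of a diagonal network. Their regularizer passes from the $\ell^2$ norm to the $\ell^1$ norm at every depth. Here the limiting exponent is $2/N$.

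\subsection{The role of depth}
At a fixed scale $\tau$ of the weights, the fraction of entries needed to learn a singular value $a$ is $\alpha_c(a)\tau^{2N-2}$. Within the range of Theorem~\ref{thm:completion}, each additional layer thus gains a factor of order $\tau^2$. Depth also changes the order of the transition. A similar change is known for the minimizers of linear networks with weight decay, as the strength of the penalty varies~\cite{ZU}. In our setting the training loss is negligible on both sides of the transition, and the control parameter is the number of measurements.

\subsection{Open questions}
Our theorems concern the Gaussian measure on the whole parameter space. We have not proved their analogue for the volume on the balanced manifold, which is the measure underlying~\eqref{eq:MY}. We conjecture that the same function $\Psi_N$ governs that ensemble once it is given the same Gaussian weight.

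We also do not estimate the time needed to reach equilibrium. For $N\geq3$ and finite $\alpha$, the origin is a strict local minimum of the function $G$ in Lemma~\ref{le:variational}. Together with Proposition~\ref{prop:flow}, this suggests that the solution of~\eqref{eq:langevin} first memorizes the data, and learns the target only after a long metastable period. Finally, the regimes in which $\kappa$ is comparable to $d$ or to $m/d$ lie outside~\eqref{eq:window}, and we expect corrections to $\Psi_N$ in both.

\begin{thebibliography}{99}
\bibitem{ASRC} Y.~Alexander, Y.~Slutzky, Y.~Ran-Milo, and N.~Cohen, \emph{Do neural networks need gradient descent to generalize? A theoretical study}, NeurIPS, 2025; arXiv:2506.03931.
\bibitem{ACH} S.~Arora, N.~Cohen, and E.~Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, ICML, 2018.
\bibitem{ACHL} S.~Arora, N.~Cohen, W.~Hu, and Y.~Luo, \emph{Implicit regularization in deep matrix factorization}, NeurIPS, 2019.
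\bibitem{Augeri} F.~Augeri, \emph{Nonlinear large deviation bounds with applications to Wigner matrices and sparse Erd\H{o}s--R\'enyi graphs}, Ann. Probab., 48 (2020).
\bibitem{Bassetti} F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore, and P.~Rotondo, \emph{Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers}, J. Mach. Learn. Res., 26 (2025).
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CR} E.~J. Cand\`es and B.~Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math., 9 (2009).
\bibitem{CD} S.~Chatterjee and A.~Dembo, \emph{Nonlinear large deviations}, Adv. Math., 299 (2016).
\bibitem{CKM} A.~Chen, T.~Kotwal, and G.~Menon, \emph{Entropic regularization in the deep linear network}, arXiv:2512.06137.
\bibitem{Chiang} P.~Chiang et al., \emph{Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent}, ICLR, 2023.
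\bibitem{Csiszar} I.~Csisz\'ar, \emph{Sanov property, generalized $I$-projection and a conditional limit theorem}, Ann. Probab., 12 (1984).
\bibitem{DKS} Z.~Dai, M.~Karzand, and N.~Srebro, \emph{Representation costs of linear neural networks: Analysis and design}, NeurIPS, 2021.
\bibitem{Gordon} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985).
\bibitem{Gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro, \emph{Implicit regularization in matrix factorization}, NeurIPS, 2017.
\bibitem{HZ} B.~Hanin and A.~Zlokapa, \emph{Bayesian interpolation with deep linear networks}, Proc. Natl. Acad. Sci. USA, 120 (2023).
\bibitem{LM} B.~Laurent and P.~Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
\bibitem{LS} Q.~Li and H.~Sompolinsky, \emph{Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization}, Phys. Rev. X, 11 (2021).
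\bibitem{MY} G.~Menon and T.~Yu, \emph{An entropy formula for the Deep Linear Network}, arXiv:2509.09088.
\bibitem{PLSO} V.~Portilheiro, S.~Liebana, A.~Saxe, and P.~Orbanz, \emph{Renormalized entropy from symmetries: Simplicity bias and neural heat death}, arXiv:2611.27889.
\bibitem{Woodworth} B.~Woodworth et al., \emph{Kernel and rich regimes in overparametrized models}, COLT, 2020.
\bibitem{Yang} A.~X. Yang, M.~Robeyns, E.~Milsom, B.~Anson, N.~Schoots, and L.~Aitchison, \emph{A theory of representation learning gives a deep generalisation of kernel methods}, ICML, 2023.
\bibitem{ZU} L.~Ziyin and M.~Ueda, \emph{Exact phase transitions in deep learning}, arXiv:2205.12510.
\end{thebibliography}

\end{document}
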